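# Well-Posed Shooting without Knowledge of the Junctions for Optimal Control Problems with a Single First-Order State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider optimal control problems with one regular state constraint of order one and a Hamiltonian that is strongly convex in the control. We construct a finite-dimensional shooting mapping that involves no junction times. Within a tube on which the data are regular, its zeros are exactly the extremals. At a local solution, the residual bounds the error if and only if the no-gap second-order sufficient condition holds. This requires no hypothesis on the contact set and no strict complementarity. If the multiplier is supported on the whole contact set, then, for all but countably many grid steps, the mapping has a Jacobian at the solution, invertible under the same necessary and sufficient condition. Under the strong second-order condition, a Newton-type iteration converges locally superlinearly for an arbitrary contact set. Constraints of higher order are not treated.

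**Key-words:** Optimal control, state constraints, shooting algorithm, contact set, no-gap second-order conditions, error bound, Newton's method.

## 1 Introduction

A shooting method replaces the optimality system of a control problem by finitely many equations, which are evaluated by integrating differential equations forward in time. With a state constraint, the unknowns usually include the junction times and the jumps of the costate. The number and order of the arcs must then be supplied in advance, and the signs of the constraint and of its multiplier must be checked afterwards. If there are infinitely many junctions, these equations cannot be written down.

The formulation by junction times goes back to Bryson, Denham and Dreyfus [7]. Malanowski and Maurer [16] used it for the sensitivity analysis of first-order constraints. Bonnans and Hermant [2, Th. 3.2] characterized its well-posedness for a scalar control and one regular constraint of order $q$. They assume finitely many nontangential junctions, strict complementarity and an inactive final state. The Jacobian at a local solution is then invertible iff the no-gap second-order sufficient condition holds and, for $q\ge3$, there is no boundary arc. They later treated several controls and constraints [5] and, for $q=1$, nonessential touch points under uniform strict complementarity on the arcs [3]. Control-affine problems are studied in [1]. All these results need a finite arc structure, and the need to know it remains a recognized drawback of shooting [21]. Continuation [3] and the continuity of the multiplier [8] help to detect the structure. Smoothing and interior-point methods [17, 20] avoid it by solving approximate systems. On the other hand, Lipschitz stability for first-order constraints is known without structural hypotheses (Dontchev and Hager [11]).

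Here we treat one constraint of order $q=1$, with a vector control. We keep the strong convexity and regularity hypotheses (A2)–(A3) of [2], and ask for one more derivative of the constraint. We assume nothing about the junctions. The contact set may have infinitely many components or be a Cantor set, it may contain the final time, and the multiplier may vanish on any part of it.

We generate the multiplier by a feedback: at each time it takes the smallest value, above a given floor, that would keep the trajectory feasible over a short horizon if held constant. The unknowns are the initial costate and the floors on a fixed grid. Rules of this kind are classical in convex storage problems with one state; see Modigliani and Hohn [19] and Cruise, Flatley, Gibbens and Zachary [10]. We show that the rule is valid on short intervals for a nonlinear Hamiltonian system. Overlapping intervals, as in receding horizon control, then give an exact shooting equation (Theorem 2.1).

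Our main result is that, for this mapping, the well-posedness criterion of [2] holds without any structural hypothesis (Theorem 3.2). Since the mapping is only Lipschitz in general, well-posedness means that the residual bounds the error. When the multiplier is supported on the whole contact set and the grid step avoids a countable set, this is the invertibility of a Jacobian (Theorem 3.3).

Section 2 constructs the shooting mapping. Section 3 relates its well-posedness to second-order conditions. Section 4 shows how to compute its zeros under the strong second-order condition, without strict complementarity. Three technical lemmas are proved in the Appendix.

## 2 Shooting without Junction Conditions

We study the following problem, over $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$:

$$
(\mathcal P)\qquad \min\ J(u):=\int_0^T\ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,T],
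$$

where $g$ is scalar. The standing hypotheses are:

**(A0)** The mappings $\ell,f,\phi$ and $g_y$ are $C^2$ with locally Lipschitz second derivatives, and $f$ is Lipschitz.

**(A1)** $s_0:=-g(y_0)>0$.

We write $\|\cdot\|_r$ for the $L^r$ norm and set $\mathcal H:=\{\psi\in H^1(0,T):\psi(0)=0\}$. The prefix $\delta$ denotes the difference of two objects being compared, and $C$ is a generic constant.

**Definition 2.1.** A pair $(s,\lambda)$ of real functions on $[\alpha,\beta]$ is *complementary with floor $\kappa$* if:

- $s$ is absolutely continuous and nonnegative;
- $\lambda$ is nonincreasing and right-continuous, with $\lambda(\beta)=\kappa$;
- $s$ vanishes on the support of the measure $\eta:=-d\lambda$ on $(\alpha,\beta]$.

On $[0,T]$ with floor $0$, we have $\lambda(t)=\eta((t,T])$ and

$$
\int_0^T\lambda\dot\psi\,dt=\int\psi\,d\eta\qquad\text{for all }\psi\in\mathcal H. \tag{1}
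$$

Set $g^{(1)}(u,y):=g_y(y)f(u,y)$ and $\tilde H(u,y,p,\lambda):=\ell(u,y)+pf(u,y)+\lambda g^{(1)}(u,y)$.

**Definition 2.2.** An *extremal* is a quadruple $(u,y,p,\lambda)$ such that $(-g(y),\lambda)$ is complementary on $[0,T]$ with floor $0$, and

$$
\dot y=f(u,y),\quad -\dot p=\tilde H_y,\quad \tilde H_u=0\ \text{ a.e.},\qquad y(0)=y_0,\quad p(T)=\phi_y(y(T)). \tag{2}
$$

This is the qualified first-order optimality system in Gamkrelidze's form (see [12, 14]). The usual costate is $p+\lambda g_y(y)$, and the usual multiplier is $\eta$.

**Assumptions.** We fix an extremal $(\bar u,\bar y,\bar p,\bar\lambda)$ such that, for some $c_*>0$, all $t\in[0,T)$ and all $\hat u\in\mathbb R^m$:

**(A2)** $\tilde H_{uu}(\hat u,\bar y(t),\bar p(t),\bar\lambda(t))\succeq c_*I$.

**(A3)** $|g^{(1)}_u(\hat u,\bar y(t))|\ge c_*$.

Set $\bar s:=-g(\bar y)$ and $\bar\eta:=-d\bar\lambda$. The *contact set* is $Z:=\{t:\bar s(t)=0\}$, and $S:=\operatorname{supp}\bar\eta\subset Z$. The next fact is classical [12].

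**Lemma 2.1.** *The functions $\bar u$ and $\bar\lambda$ are continuous on $[0,T)$ and have left limits at $T$.*

*Proof.* By (A2), we may take $\bar u(t)$ to be the unique minimizer of $\tilde H$ for every $t<T$. It has one-sided limits, and is continuous wherever $\bar\lambda$ is. Suppose that $\bar\lambda$ jumps from $\lambda^-$ to $\lambda^+<\lambda^-$ at $t\in(0,T)$. Strong convexity gives

$$
(\lambda^--\lambda^+)\big(g^{(1)}(u^+,\bar y(t))-g^{(1)}(u^-,\bar y(t))\big)\ge c_*|u^+-u^-|^2 .
$$

The left side is nonpositive, since $g(\bar y)$ is maximal at $t$. Hence $u^+=u^-$. Subtracting the two equations $\tilde H_u=0$ yields $(\lambda^--\lambda^+)g^{(1)}_u=0$, contrary to (A3). □

### 2.1 Elimination of the control

Write $\xi=(y,p)$ and $w=(\xi,\lambda)$. Let $\mathcal D\subset\mathbb R^{2n+1}$ be open, and let $U:\mathcal D\to\mathbb R^m$ be continuous, with

$$
\tilde H_u=0,\qquad \tilde H_{uu}\succ0,\qquad g^{(1)}_u\ne0\qquad\text{at }(U(w),w).
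$$

Define $X:=(f,-\tilde H_y)$ and $V:=-g^{(1)}$, evaluated at $u=U(w)$. By the implicit function theorem, $U,X,V$ have locally Lipschitz derivatives, and

$$
V_\lambda=g^{(1)}_u\tilde H_{uu}^{-1}(g^{(1)}_u)^\top>0 .
$$

A *tube* is a set $\{(t,w):|w-w^\circ(t)|_\infty\le\rho\}$, with $w^\circ$ smooth on $[0,T]$, such that $w\in\mathcal D$ whenever $|w-w^\circ(t)|_\infty\le2\rho$. An extremal *lies in the tube* if $(t,w(t))$ belongs to it for $t<T$ and $u=U(w)$.

We fix these objects so that $\bar u=U(\bar w)$ and $\sup_{t<T}|\bar w-w^\circ|_\infty<\rho$. This is possible by (A2), (A3), Lemma 2.1 and compactness. If $f$ is affine in $u$, $\ell$ is strongly convex in $u$ and $g^{(1)}_u$ never vanishes, one may take $\mathcal D=\mathbb R^{2n+1}$, $w^\circ=0$ and any large $\rho$.

We modify $X$ and $V$ outside the tube. Let $\vartheta:\mathbb R\to[-2\rho,2\rho]$ be smooth and equal to the identity on $[-\rho,\rho]$, with $0\le\vartheta'\le1$ and $\vartheta''$ bounded. Set $R(t,w):=w^\circ(t)+\vartheta(w-w^\circ(t))$ componentwise, and let $R^\lambda$ be its last component. Replace $X$ by $X(R)$, and $V$ by $V(R)+\lambda-R^\lambda$. We obtain a system with state $x=(\xi,s)$ and scalar input $\lambda$:

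$$
\dot\xi=X(t,\xi,\lambda),\qquad \dot s=V(t,\xi,\lambda). \tag{3}
$$

The derivatives of $X,V$ in $w$ are globally Lipschitz in $w$, and there are constants $0<a\le L$ such that

$$
V_\lambda\ge a,\qquad |\delta X|,\ |\delta V|\le L(|\delta\xi|+|\delta\lambda|). \tag{4}
$$

Since $V(t,\xi,0)$ is bounded, there is also $\lambda_*$ such that $V\ge0$ when $\lambda\ge\lambda_*$. We fix a step

$$
0<h\le a/(8L^2), \tag{5}
$$

and call any interval $[\alpha,\beta]\subset[0,T]$ with $0<\beta-\alpha\le2h$ a *window*. Note that (5) involves only bounds on the data around the tube.

### 2.2 The multiplier as a feedback

**Lemma 2.2.** *Two solutions of (3) on a window satisfy*

$$
|\delta\xi(t)|\le2|\delta\xi(\alpha)|+2L\int_\alpha^t|\delta\lambda|. \tag{6}
$$

*If $\delta x(\alpha)=0$ and $\delta\lambda\ge0$, then*

$$
\delta s(t)\ge\frac a2\int_\alpha^t\delta\lambda. \tag{7}
$$

*Proof.* Gronwall's lemma gives (6), since $e^{2Lh}<2$. Integrating $\delta\dot s\ge a\,\delta\lambda-L|\delta\xi|$ gives $\delta s(t)\ge(a-4L^2h)\int_\alpha^t\delta\lambda$. □

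The *window problem* has data $\kappa\in\mathbb R$ and $x(\alpha)$, with $s(\alpha)\ge0$. It asks for a solution of (3) on $[\alpha,\beta]$ such that $(s,\lambda)$ is complementary with floor $\kappa$. A solution *with defect* $e\in L^1$ is defined in the same way, with $\dot s=V+e$.

**Lemma 2.3.** *Consider two solutions of window problems on the same window, one of them with defect $e$. Then*

$$
\|\delta x\|_\infty+\|\delta\lambda\|_1\le C\big(|\delta x(\alpha)|+|\delta\kappa|+\|e\|_1\big). \tag{8}
$$

*Proof.* Let $c:=|\delta\kappa|+(L/a)\|\delta\xi\|_\infty$. Where $\delta\lambda>c$, we have $\delta\dot s\ge a(\delta\lambda-c)-|e|$. Lemma A.1 therefore gives $a\int(\delta\lambda-c)_+\le|\delta s(\alpha)|+\|e\|_1$. Exchanging the two solutions, we obtain

$$
\|\delta\lambda\|_1\le2hc+\tfrac2a\big(|\delta s(\alpha)|+\|e\|_1\big).
$$

By (5) and (6), $2hc\le C(|\delta\kappa|+|\delta\xi(\alpha)|)+\frac12\|\delta\lambda\|_1$. This bounds $\|\delta\lambda\|_1$, and the bound on $\delta x$ follows. □

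Given $t<\beta$ and $x=(\xi,s)$ with $s\ge0$, call $l\in\mathbb R$ *admissible* if the solution of (3) from $(t,x)$ with constant input $l$ satisfies $s\ge0$ on $[t,\beta]$. By (7), the admissible values form a closed half-line

$$
[\Lambda(t,x,\beta),+\infty),\qquad -\infty<\Lambda(t,x,\beta)\le\lambda_* .
$$

Thus $\Lambda$ is found by a monotone scalar search along solutions of (3) with constant input.

**Proposition 2.1.** *The window problem has a unique solution, and its input $\lambda$ is continuous on $[\alpha,\beta)$. This solution is also the unique solution with $s\ge0$ of the initial value problem (3) with the feedback*

$$
\lambda(t)=\max\{\kappa,\Lambda(t,x(t),\beta)\},\qquad\alpha\le t<\beta. \tag{9}
$$

*Proof. Existence.* Let $\mathcal E\subset(\alpha,\beta]$ be finite and contain $\beta$. Starting from $\alpha$, choose the least constant $l\ge\kappa$ that gives $s\ge0$ at all later points of $\mathcal E$. If $l=\kappa$, keep it until $\beta$. Otherwise $s$ vanishes at a later point of $\mathcal E$; keep $l$ until that point and repeat. Set $\lambda(\beta)=\kappa$. At each restart the previous constant is still allowed. We thus obtain a nonincreasing step function, with values in $[\kappa,\max(\kappa,\lambda_*)]$, that jumps only at zeros of $s$.

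Let the mesh of $\mathcal E$ tend to zero. Along a subsequence, the measures converge weakly on $[\alpha,\beta]$ to some $\eta$. The inputs then converge a.e. to $\lambda(t):=\kappa+\eta((t,\beta])$, and the states converge uniformly. In the limit, $s\ge0$ and $\int s\,d\eta=0$. Uniqueness follows from (8).

*Continuity.* At an atom $t<\beta$ of $\eta$, the function $s$ is minimal. Hence $V(t,\xi(t),\lambda(t^-))\le0\le V(t,\xi(t),\lambda(t))$. This gives $\lambda(t^-)\le\lambda(t)$, a contradiction.

*The solution satisfies (9).* Since $\lambda$ is nonincreasing, (7) shows that $\lambda(t)$ is admissible at $t$. Let $\kappa\le l<\lambda(t)$, and let $r>t$ be the first time at which $\lambda(r)\le l$. Then $r\in\operatorname{supp}\eta$, so $s(r)=0$. By (7), the constant input $l$ gives a negative value of $s$ at $r$. So $l$ is not admissible.

*Every solution of (3), (9) with $s\ge0$ solves the window problem.* Admissibility is a closed condition, so $\lambda$ is lower semicontinuous on $[\alpha,\beta)$. Suppose that $l:=\lambda(t)<\lambda(t'')$ with $t<t''$. Let $t'$ be the last time in $[t,t'']$ at which $\lambda\le l$. The input equal to $\lambda$ on $(t',t'']$ and to $l$ afterwards is at least $l$, and $l$ is admissible at $t'$. By (7), $l$ is admissible at $t''$, a contradiction. So $\lambda$ is nonincreasing, and hence right-continuous. Set $\lambda(\beta):=\kappa$.

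Now let $t<\beta$ with $s(t)>0$. Any $l>\lambda(t)$ keeps $s$ positive on $[t,\beta]$, and so remains admissible at nearby times. Hence $\lambda$ is continuous at $t$. If $\lambda(t)=\kappa$, then $\lambda$ is constant after $t$.

If $\lambda(t)>\kappa$, the constant input $\lambda(t)$ makes $s$ vanish at some $r>t$. For $t'\in(t,r)$, the input equal to $\lambda$ on $[t,t']$ and to $\lambda(t')$ afterwards keeps $s\ge0$ and does not exceed $\lambda(t)$. Then (7) at time $r$ forces $\lambda(t')=\lambda(t)$.

So $\lambda$ is continuous and locally constant to the right on $\{s>0\}\cap[\alpha,\beta)$, hence locally constant there. Finally, if $s(\beta)>0$, then $\kappa$ is admissible near $\beta$, and there is no atom at $\beta$. □

### 2.3 The shooting algorithm

Let $t_i:=ih$ and $I_i:=[t_i,t_{i+1})$, and let $N$ be the largest integer with $t_N<T$. Set $b_i:=\min(t_{i+2},T)$. Inputs are extended by zero for $t\ge T$, and $\langle\lambda\rangle_i:=h^{-1}\int_{I_i}\lambda\,dt$. The shooting parameter is

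$$
\theta=(p_0,\kappa_1,\dots,\kappa_N)\in\mathbb R^{n+N},\qquad\text{with }\kappa_{N+1}:=0 .
$$

Starting from $x(0)=(y_0,p_0,s_0)$, integrate (3) forward with

$$
\lambda(t)=\max\{\kappa_{i+1},\Lambda(t,x(t),b_i)\}\qquad\text{for }t\in I_i,\ t<T,\quad i=0,\dots,N. \tag{10}
$$

In other words, on $I_i$ we follow the solution of the window problem on $[t_i,b_i]$ with floor $\kappa_{i+1}$. Denote the result by $(x^\theta,\lambda^\theta)$. The *shooting mapping* $F=(F_0,\dots,F_N):\mathbb R^{n+N}\to\mathbb R^{n+N}$ is

$$
F_0(\theta):=p^\theta(T)-\phi_y(y^\theta(T)),\qquad F_i(\theta):=\kappa_i-\langle\lambda^\theta\rangle_i\quad(1\le i\le N). \tag{11}
$$

Applying (8) on the successive windows gives

$$
\|x^\theta-x^{\theta'}\|_\infty+\|\lambda^\theta-\lambda^{\theta'}\|_1\le C|\theta-\theta'|, \tag{12}
$$

so $F$ is locally Lipschitz.

**Theorem 2.1.** *The map $\theta\mapsto(\xi^\theta,\lambda^\theta)$ is a bijection from the zeros of $F$ whose trajectory stays in the tube onto the extremals lying in the tube.*

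In particular, no sign condition on the constraint or the multiplier remains to be checked. The proof uses two lemmas. Set

$$
\nu_i:=\lambda^\theta(t_i)-\lambda^\theta(t_i^-)\quad(1\le i\le N),\qquad j^\theta(t):=\sum_{i:\,t_i>t}\nu_i,\qquad\tilde\lambda^\theta:=\lambda^\theta+j^\theta .
$$

The function $\tilde\lambda^\theta$ has no jump at the nodes. Hence $(s^\theta,\tilde\lambda^\theta)$ is complementary on $[0,T]$ with floor $0$. Let $\eta^\theta:=-d\tilde\lambda^\theta$ and $A^\theta:=\operatorname{supp}\eta^\theta$.

**Lemma 2.4.** *For $1\le i\le N$ and $\Lambda_i:=\Lambda(t_i,x^\theta(t_i),b_{i-1})$,*

$$
\lambda^\theta(t_i^-)=\max\{\kappa_i,\Lambda_i\},\qquad\lambda^\theta(t_i)=\max\{\langle\lambda^\theta\rangle_i,\Lambda_i\}. \tag{13}
$$

*Consequently $|\nu_i|\le|F_i(\theta)|$.*

*Proof.* The node $t_i$ is interior to $[t_{i-1},b_{i-1}]$, so the first identity follows from Proposition 2.1. Next, restrict the solution on $[t_i,b_i]$ to $[t_i,b_{i-1}]$. It solves the window problem there, with floor $\kappa'$ equal to the value of its input at $b_{i-1}$. Hence $\lambda^\theta(t_i)=\max\{\kappa',\Lambda_i\}$. Monotonicity gives $\kappa'\le\langle\lambda^\theta\rangle_i\le\lambda^\theta(t_i)$; for $i=N$, note that $\kappa'=0$. The second identity follows. □

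**Lemma 2.5.** *Let $(s,\lambda)$ be complementary on $[0,T]$ with floor $0$. Suppose that $\dot\xi=X$, $\dot s=V+e$, $y(0)=y_0$ and $s(0)=s_0$. Then $\theta:=(p(0),\langle\lambda\rangle_1,\dots,\langle\lambda\rangle_N)$ satisfies*

$$
\|x^\theta-x\|_\infty+\|\lambda^\theta-\lambda\|_1\le C\|e\|_1 .
$$

*Proof.* Fix $i$. By monotonicity, $\lambda\ge\kappa_{i+1}$ on $I_i$ and $\lambda(b_i)\le\kappa_{i+1}$. On $[t_i,b_i]$, let $\lambda^\sharp:=\max(\lambda,\kappa_{i+1})$. Let $x^\sharp$ start from $x(t_i)$, with input $\lambda^\sharp$ and defect $e$. The defect cancels in differences, so (7) gives $s^\sharp\ge s\ge0$.

Let $r$ be the first time in $[t_i,b_i]$ at which $\lambda\le\kappa_{i+1}$. Then $s^\sharp=s$ on $[t_i,r]$. The measure $-d\lambda^\sharp$ is carried by $(t_i,r]$ and is at most $-d\lambda$. So $(x^\sharp,\lambda^\sharp)$ solves the window problem with floor $\kappa_{i+1}$ and defect $e$. It coincides with $(x,\lambda)$ on $I_i\cap[0,T]$. Now apply (8) for $i=0,\dots,N$ in turn. □

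*Proof of Theorem 2.1.* If $F(\theta)=0$, Lemma 2.4 gives $\lambda^\theta=\tilde\lambda^\theta$. If the trajectory stays in the tube, then $s^\theta=-g(y^\theta)$ and (2) holds, so it is an extremal. It determines $\theta$, by (11). Conversely, Lemma 2.5 with $e=0$ shows that every extremal in the tube is generated by a zero of $F$. □

Let $\bar\theta$ be the zero associated with the reference extremal.

**Lemma 2.6.** *The trajectories generated by any two parameters satisfy*

$$
\|\delta\lambda\|_\infty\le(L/a)\|\delta\xi\|_\infty+2\|\delta j\|_\infty. \tag{14}
$$

*For $\theta$ near $\bar\theta$, the trajectory stays in the tube and*

$$
\|\lambda^\theta-\bar\lambda\|_\infty+\|j^\theta\|_\infty\le C|\theta-\bar\theta|.
$$

*As $\theta\to\bar\theta$, we have $\operatorname{dist}(t,A^\theta)\to0$ for each $t\in S$, and $A^\theta$ is eventually contained in any neighborhood of $Z$.*

*Proof.* Let $c:=(L/a)\|\delta\xi\|_\infty+\|\delta j\|_\infty$. On $\{\delta\tilde\lambda>c\}$, (4) gives $\delta\dot s>0$. Since $\delta s(0)=0$, Lemma A.1 shows that this set is null. By symmetry we obtain (14). The next estimate follows from (12), (14) and Lemma 2.4. The statements on $A^\theta$ follow from the uniform convergences $\tilde\lambda^\theta\to\bar\lambda$ and $s^\theta\to\bar s$. □

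## 3 Well-Posedness of the Shooting Algorithm

We call $F$ *well-posed* at $\bar\theta$ if

$$
|\theta-\bar\theta|\le C|F(\theta)|\qquad\text{for all }\theta\text{ near }\bar\theta. \tag{15}
$$

This property is also known as strong metric subregularity; see [15] for its links with second-order conditions in other settings. If $F$ is differentiable at $\bar\theta$, it is equivalent to the invertibility of the Jacobian, which is the definition used in [2].

In this section, derivatives are evaluated along the reference extremal. For $v\in L^2(0,T;\mathbb R^m)$, let

$$
\dot z_v=f_yz_v+f_uv,\quad z_v(0)=0,\qquad\sigma_v:=-g_yz_v\in\mathcal H,
$$

$$
Q(v,v'):=\int_0^T\tilde H_{(u,y)(u,y)}\big((v,z_v),(v',z_{v'})\big)\,dt+\phi_{yy}\big(z_v(T),z_{v'}(T)\big),
$$

and write $Q(v):=Q(v,v)$. The *critical cone* is $\mathcal C:=\{v:\sigma_v\in\mathcal K\}$, where

$$
\mathcal K:=\{\psi\in\mathcal H:\ \psi\ge0\text{ on }Z,\ \psi=0\text{ on }S\}.
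$$

A direction $v\in\mathcal C$ is *stationary* if $Q(v)=0$ and $Q(v,v')\ge0$ for all $v'\in\mathcal C$. The no-gap second-order sufficient condition is

$$
Q(v)>0\qquad\text{for all }v\in\mathcal C\setminus\{0\}. \tag{16}
$$

Local solutions are understood in $L^\infty$. *Quadratic growth* means that, for some $c>0$,

$$
J(u)\ge J(\bar u)+c\|u-\bar u\|_2^2\qquad\text{for all feasible }u\text{ near }\bar u\text{ in }L^\infty. \tag{17}
$$

### 3.1 Statement of main results

The three theorems assume (A0)–(A3), and $F$ is the mapping (11) with a step satisfying (5). The first theorem belongs to the standard theory of polyhedric constraints (see [4, 6]). We prove it only to have it available for arbitrary $Z$.

**Theorem 3.1 (No-gap conditions).** *If $\bar u$ is a local solution, then $Q\ge0$ on $\mathcal C$. Moreover, (16) and (17) are equivalent.*

**Theorem 3.2 (Well-posedness for arbitrary contact sets).**

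*(i) The mapping $F$ is well-posed at $\bar\theta$ iff the only stationary direction is $v=0$.*

*(ii) If $\bar u$ is a local solution, then $F$ is well-posed at $\bar\theta$ iff (16) holds, that is, iff quadratic growth holds.*

**Theorem 3.3 (The Jacobian).** *Assume also that $S=Z$, and that no node $t_i$, $i\ge1$, is an endpoint of a component of $\mathbb R\setminus S$. Then $F$ is strictly differentiable at $\bar\theta$: there is a matrix $G$ such that*

$$
F(\theta)-F(\theta')=G(\theta-\theta')+o(|\theta-\theta'|)\qquad\text{as }\theta,\theta'\to\bar\theta .
$$

*It is invertible iff $Q$ is nondegenerate on the subspace $\mathcal C$. At a local solution, it is invertible iff (16) holds.*

The condition on the nodes excludes at most countably many values of $h$. When $G$ is invertible, $F$ is a local homeomorphism with Lipschitz inverse. Its Clarke Jacobians tend to $G$ as $\theta\to\bar\theta$, so Newton's method with any of them converges locally superlinearly.

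**Remark 3.1.** For $q=1$, hypotheses (A4)–(A5) of [2] imply that $S=Z$ is a finite union of intervals. Condition (16) is then the second-order condition of [2, Th. 3.2], by the integration by parts in [2, Lemma 3.3]. Theorem 3.3 retains only the equality $S=Z$, and Theorem 3.2 removes that as well.

### 3.2 Proof of the no-gap conditions (Theorem 3.1)

The operator $B:v\mapsto\dot\sigma_v=-g^{(1)}_uv-g^{(1)}_yz_v$ has a right inverse $B^\dagger$ that is continuous in both $L^2$ and $L^\infty$. Indeed, $B^\dagger\omega$ is obtained by solving the linearized state equation with the feedback

$$
v=-(g^{(1)}_u)^\top(\omega+g^{(1)}_yz)/|g^{(1)}_u|^2 .
$$

Let $y_u$ be the state for the control $u$, and $s_u:=-g(y_u)$. Relations (1), (2) and Taylor's formula give

$$
J(\bar u+v)-J(\bar u)=\int s_{\bar u+v}\,d\bar\eta+\tfrac12Q(v)+O\big(\|v\|_\infty\|v\|_2^2\big). \tag{18}
$$

Let $\mathcal K_0$ be the set of Lipschitz functions in $\mathcal K$ that are nonnegative near $Z$. By Lemma A.2, the bounded $v$ with $\sigma_v\in\mathcal K_0$ are dense in $\mathcal C$: approximate $v$ by a bounded function, then correct it with $B^\dagger$.

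For such $v$, the implicit function theorem in $L^\infty$ gives $u_\varepsilon=\bar u+\varepsilon v+o(\varepsilon)$ with $s_{u_\varepsilon}=\bar s+\varepsilon\sigma_v$. For small $\varepsilon>0$, this function is nonnegative and vanishes on $S$. Hence $J(u_\varepsilon)-J(\bar u)=\frac12\varepsilon^2Q(v)+o(\varepsilon^2)$. By density, local optimality implies $Q\ge0$ on $\mathcal C$, and (17) implies $Q(v)\ge2c\|v\|_2^2$ on $\mathcal C$.

Suppose now that (16) holds and (17) fails. There are then feasible $u_k=\bar u+\varepsilon_kv_k\to\bar u$ in $L^\infty$, with $\varepsilon_k>0$, $\|v_k\|_2=1$, $v_k\rightharpoonup v$ and $J(u_k)-J(\bar u)\le o(\varepsilon_k^2)$. By (18),

$$
\limsup Q(v_k)\le0,\qquad\int s_{u_k}\,d\bar\eta=O(\varepsilon_k^2).
$$

Since $(s_{u_k}-\bar s)/\varepsilon_k\to\sigma_v$ uniformly, we get $v\in\mathcal C$. The form $Q$ is the sum of $\int\tilde H_{uu}(v,v)$ and a weakly sequentially continuous form. So $Q(v)\le0$, and hence $v=0$. But then $\liminf Q(v_k)\ge c_*$, a contradiction. □

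### 3.3 Proof of the well-posedness (Theorem 3.2)

For $(\pi_0,\gamma)\in\mathbb R^n\times L^2$, let $\zeta=(z,\pi)$ and $\sigma$ solve the linearization of (3):

$$
\dot\zeta=X_\xi\zeta+X_\lambda\gamma,\qquad\dot\sigma=V_\xi\zeta+V_\lambda\gamma,\qquad\zeta(0)=(0,\pi_0),\quad\sigma(0)=0. \tag{19}
$$

The *associated control* is $v:=DU(\bar w)(\zeta,\gamma)$. The final residual is $E(\pi_0,\gamma):=\pi(T)-z(T)^\top\phi_{yy}$.

**Lemma 3.1.** *(i) We have $z=z_v$ and $\sigma=\sigma_v$. If $E(\pi_0,\gamma)=0$, then*

$$
Q(v,v')=\int_0^T\gamma\,\dot\sigma_{v'}\,dt\qquad\text{for all }v'\in L^2, \tag{20}
$$

*and $v=0$ implies $(\pi_0,\gamma)=0$.*

*(ii) If $v,\gamma\in L^2$ satisfy (20), then $v$ is associated with $(\pi_0,\gamma)$ for some $\pi_0$ such that $E(\pi_0,\gamma)=0$.*

*Proof.* System (19), together with the definition of $v$, is equivalent to $z=z_v$, $\sigma=\sigma_v$, $\pi(0)=\pi_0$ and (omitting transposes)

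$$
-\dot\pi=\tilde H_{yy}z+\tilde H_{yu}v+\pi f_y+\gamma g^{(1)}_y,\qquad r:=\tilde H_{uy}z+\tilde H_{uu}v+\pi f_u+\gamma g^{(1)}_u=0 .
$$

If only the first of these two equations is assumed, differentiating $\pi z_{v'}$ gives

$$
Q(v,v')=\int\gamma\dot\sigma_{v'}+\int rv'-\big(\pi(T)-z(T)^\top\phi_{yy}\big)z_{v'}(T).
$$

This proves (20). If $v=0$, then $z=0$, and by (A3) the equation $r=0$ expresses $\gamma$ linearly in $\pi$. So $\pi$ solves a homogeneous linear equation with $\pi(T)=0$, whence $\pi=0$ and $\gamma=0$.

For (ii), solve the first equation backwards from $\pi(T)=z_v(T)^\top\phi_{yy}$. The identity above then gives $r=0$. □

We shall twice use the following consequence of $V_\lambda\ge a$.

**(W)** Let $\gamma_k\rightharpoonup\gamma$ and $r_k\to r$ in $L^2$. Set $\omega_k=V_\lambda\gamma_k+r_k$ and $\omega=V_\lambda\gamma+r$. Then $\int\gamma\omega\le\liminf\int\gamma_k\omega_k$. If $\limsup\int\gamma_k\omega_k\le\int\gamma\omega$, then $\gamma_k\to\gamma$ strongly.

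**Lemma 3.2.** *Let $\theta_k\to\bar\theta$, with $\varepsilon_k:=|\theta_k-\bar\theta|>0$. Set*

$$
(\zeta_k,\sigma_k):=\frac{x^{\theta_k}-\bar x}{\varepsilon_k},\qquad\gamma_k:=\frac{\lambda^{\theta_k}-\bar\lambda}{\varepsilon_k},\qquad\tilde\gamma_k:=\frac{\tilde\lambda^{\theta_k}-\bar\lambda}{\varepsilon_k}.
$$

*Along a subsequence, $(\zeta_k,\sigma_k)\to(\zeta,\sigma)$ in $H^1$ and $(\gamma_k,\tilde\gamma_k)\to(\gamma,\tilde\gamma)$ in $L^2$. The limits satisfy (19) and*

$$
\sigma\in\mathcal K,\qquad\int\tilde\gamma\dot\sigma=0,\qquad\int\tilde\gamma\dot\psi\ge0\quad\text{for all }\psi\in\mathcal K. \tag{21}
$$

*Proof.* By (12) and Lemma 2.6, $\gamma_k$ is bounded in $L^\infty$ and $(\zeta_k,\sigma_k)$ is bounded in $W^{1,\infty}$. The functions $\tilde\gamma_k-\gamma_k=j^{\theta_k}/\varepsilon_k$ are bounded in a finite-dimensional space. Along a subsequence, $\gamma_k$ converges weakly in $L^2$, while $(\zeta_k,\sigma_k)$ and $\tilde\gamma_k-\gamma_k$ converge uniformly. Equations (19) hold up to $O(\varepsilon_k)$ in $L^\infty$, and so hold in the limit.

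We have $\sigma_k\ge0$ on $Z$ and $\sigma_k\le0$ on $A^{\theta_k}$. Lemma 2.6 gives $\sigma\in\mathcal K$, and (1) gives

$$
\int\tilde\gamma_k\dot\sigma_k=\varepsilon_k^{-1}\int\sigma_k\,d(\eta^{\theta_k}-\bar\eta)\le0 .
$$

For $\psi\in\mathcal K_0$ and large $k$, we have $\int\tilde\gamma_k\dot\psi=\varepsilon_k^{-1}\int\psi\,d\eta^{\theta_k}\ge0$. By Lemma A.2, $\int\tilde\gamma\dot\psi\ge0$ for all $\psi\in\mathcal K$, and in particular for $\psi=\sigma$. Apply (W) to $\tilde\gamma_k$, with $\omega_k=\dot\sigma_k$. It gives $\int\tilde\gamma\dot\sigma=0$ and the strong convergence of $\tilde\gamma_k$. The other strong convergences follow. □

*Proof of Theorem 3.2.* (i) Suppose that $0$ is the only stationary direction and that (15) fails. Take $\theta_k\to\bar\theta$ with $F(\theta_k)=o(\varepsilon_k)$, and assume that

$$
(\theta_k-\bar\theta)/\varepsilon_k\to d=(\pi_0,d_1,\dots,d_N),\qquad|d|=1 .
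$$

Apply Lemma 3.2. By Lemma 2.4, $j^{\theta_k}=o(\varepsilon_k)$, so $\tilde\gamma=\gamma$. By (11), $E(\pi_0,\gamma)=0$ and $d_i=\langle\gamma\rangle_i$. Relations (20) and (21) say that the associated control is stationary, so it is zero. Lemma 3.1 gives $(\pi_0,\gamma)=0$. Hence $d=0$, a contradiction.

Conversely, assume (15), and let $v$ be stationary. Since $\ker B\subset\mathcal C$, the linear form $Q(v,\cdot)$ vanishes on $\ker B$. As $B$ is onto, (20) holds for some $\gamma\in L^2$, and $(\sigma,\tilde\gamma):=(\sigma_v,\gamma)$ satisfies (21). Let $\pi_0$ and $\zeta$ be given by Lemma 3.1(ii).

Lemma A.3 provides complementary pairs $(s_\varepsilon,\lambda_\varepsilon)$ with floor $0$ and $s_\varepsilon(0)=s_0$, such that

$$
s_\varepsilon=\bar s+\varepsilon\sigma+o(\varepsilon)\ \text{ in }H^1,\qquad\lambda_\varepsilon=\bar\lambda+\varepsilon\gamma+o(\varepsilon)\ \text{ in }L^2 .
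$$

Solve $\dot\xi_\varepsilon=X(t,\xi_\varepsilon,\lambda_\varepsilon)$ from $(y_0,\bar p(0)+\varepsilon\pi_0)$. The derivatives of $X$ and $V$ are globally Lipschitz, so their Taylor remainders are $O(\varepsilon^2)$ in $L^1$. Therefore

$$
\|\xi_\varepsilon-\bar\xi-\varepsilon\zeta\|_\infty=o(\varepsilon),\qquad\|\dot s_\varepsilon-V(t,\xi_\varepsilon,\lambda_\varepsilon)\|_1=o(\varepsilon).
$$

Let $\theta_\varepsilon$ be the parameter that Lemma 2.5 attaches to these functions. Its trajectory differs from $(\xi_\varepsilon,\lambda_\varepsilon)$ by $o(\varepsilon)$ in $L^\infty\times L^1$. Since $E(\pi_0,\gamma)=0$, we get $F(\theta_\varepsilon)=o(\varepsilon)$. By (15), $\theta_\varepsilon-\bar\theta=o(\varepsilon)$. Hence $\pi_0=0$ and, by (12), $\gamma=0$. Thus $v=0$.

(ii) At a local solution, $Q\ge0$ on the convex cone $\mathcal C$. Any $v\in\mathcal C$ with $Q(v)=0$ then minimizes $Q$ on $\mathcal C$, and is therefore stationary. The claim follows from (i) and Theorem 3.1. □

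### 3.4 Proof of the differentiability (Theorem 3.3)

By the hypothesis on the nodes, each index $1\le i\le N$ is of one of two kinds. It is *free* if $[t_i,t_{i+1}]\cap Z=\emptyset$, and *loaded* if $\bar\eta((t_i,t_{i+1}))>0$. Let $\theta$ be close to $\bar\theta$.

- If $i$ is loaded, then $\bar\lambda(t_i)>\langle\bar\lambda\rangle_i=\bar\kappa_i$. By Lemma 2.6, $\lambda^\theta(t_i)$ exceeds both $\langle\lambda^\theta\rangle_i$ and $\kappa_i$. So (13) gives $\nu_i=0$.
- If $i$ is free, then $\lambda^\theta$ is constant on $I_i$, and $\kappa_i$ is admissible on $[t_i,b_{i-1}]$. So $\lambda^\theta(t_i^-)=\kappa_i$ and $\nu_i=-F_i(\theta)$.

By (12) and (14), the map $\theta\mapsto\lambda^\theta\in L^\infty$ is therefore Lipschitz near $\bar\theta$.

Take $\theta_k,\theta_k'\to\bar\theta$ and $\varepsilon_k\downarrow0$ with $(\theta_k-\theta'_k)/\varepsilon_k\to d=(\pi_0,d_1,\dots,d_N)$. Along a subsequence, the difference quotients of the inputs converge weakly to some $\gamma$. Those of the states converge uniformly to the solution $(\zeta,\sigma)$ of (19). The limit has three properties:

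(a) $\sigma=0$ on $S$.

(b) $\gamma$ is constant on each interval of $(0,T)$ that meets neither $S$ nor a free node.

(c) $\gamma=d_i$ just to the left of each free node $t_i$, and $\gamma=0$ near $T$ if $T\notin S$.

For (a), note that $s^{\theta_k}-s^{\theta_k'}$ is nonpositive on $A^{\theta_k}$ and nonnegative on $A^{\theta_k'}$, and that both sets approach every point of $S$. Properties (b) and (c) follow from $S=Z$ and the two cases above.

Conditions (19) and (a)–(c) are linear in $(d,\gamma)$. We claim that $d=0$ implies $\gamma=0$. Suppose that $d=0$ and that $\gamma=0$ a.e. on $[0,t_i]$, so that $\zeta(t_i)=0$ and $\sigma(t_i)=0$. Choose $b$ as follows:

- $b=T$ if $i=N$;
- $b=t_{i+1}$ if $i+1$ is free;
- $b\in S\cap(t_{i+1},t_{i+2})$ if $i+1$ is loaded.

On each component of $(t_i,b)\setminus S$, the function $\gamma$ is constant, and either this constant is zero or $\sigma$ vanishes at both ends. Also $\dot\sigma=0$ a.e. on $S$. Using the linear version of (6), we get

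$$
0=\int_{t_i}^b\gamma\dot\sigma\ge(a-4L^2h)\int_{t_i}^b\gamma^2 .
$$

So $\gamma=0$ on $I_i$, and the claim follows by induction.

Every $d$ occurs as a limit, by taking $\theta_k=\bar\theta+\varepsilon_kd$ and $\theta_k'=\bar\theta$. Hence $\gamma$ is a linear function of $d$, independent of the sequences. The quotients $(F(\theta_k)-F(\theta'_k))/\varepsilon_k$ thus converge to

$$
Gd:=\big(E(\pi_0,\gamma),\ d_1-\langle\gamma\rangle_1,\ \dots,\ d_N-\langle\gamma\rangle_N\big).
$$

This proves strict differentiability. Since $\mathcal C$ is now a subspace, the stationary directions form the kernel of the restriction of $Q$ to $\mathcal C$. Theorem 3.2 gives the remaining assertions. □

## 4 Newton's Method without Strict Complementarity

When $S\ne Z$, Theorem 3.3 does not apply. We can still linearize the optimality system on the set $A^\theta$ produced by the integration. We assume the strong second-order condition

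$$
Q(v)>0\qquad\text{for all }v\ne0\text{ such that }\sigma_v=0\text{ on }S. \tag{22}
$$

Fix $\theta$ near $\bar\theta$, and call the components of $[0,T]\setminus A^\theta$ *gaps*. Let $P^\theta$ be the orthogonal projection of $L^2$ onto the closed span of the functions $\mathbf 1_{[0,t]}$, $t\in A^\theta$. Its kernel is

$$
\{\dot\psi:\psi\in\mathcal H,\ \psi=0\text{ on }A^\theta\}.
$$

Such a derivative $\dot\psi$ vanishes a.e. on $A^\theta$. The range therefore consists of the functions that are constant on each gap and zero on the gap containing $T$, if there is one. It contains $\tilde\lambda^\theta$.

Consider (19) and the residual $E$ with coefficients evaluated along the trajectory generated by $\theta$. Define, on $\mathbb R^n\times L^2$,

$$
M^\theta(\pi_0,\gamma):=\big(E(\pi_0,\gamma),\ P^\theta\dot\sigma+(I-P^\theta)\gamma\big).
$$

The step $\theta\mapsto\theta^+$ is given by

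$$
M^\theta(\pi_0,\gamma)=-\big(F_0(\theta),(I-P^\theta)\lambda^\theta\big),\qquad p_0^+=p_0+\pi_0,\qquad\kappa_i^+=\langle\lambda^\theta+\gamma\rangle_i. \tag{23}
$$

This is a linear boundary value problem. It imposes the linearized final condition and $\sigma=0$ on $A^\theta$, and it requires the new multiplier to be constant on the gaps.

**Theorem 4.1.** *Assume (A0)–(A3), (5) and (22).*

*(i) For $\theta$ near $\bar\theta$, the step (23) is uniquely defined and $|\theta^+-\bar\theta|=o(|\theta-\bar\theta|)$. Hence the iteration converges locally superlinearly.*

*(ii) If moreover $T\notin Z$ and $V_\xi X>0$ at $\bar w(t)$ for all $t\in Z$, then $|\theta^+-\bar\theta|=O(|\theta-\bar\theta|^2)$.*

The quantity $V_\xi X$ equals $\ddot s$ where $\lambda$ is constant. The extra hypothesis in (ii) is essentially the setting of [3].

### 4.1 Superlinear convergence (Proof of Theorem 4.1(i))

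**Lemma 4.1.** *For $\theta$ near $\bar\theta$, the operators $M^\theta$ have uniformly bounded inverses.*

*Proof.* Since $V_\lambda\ge a$, the operator

$$
M_0^\theta(\pi_0,\gamma):=\big(\pi_0,\ P^\theta(V_\lambda\gamma)+(I-P^\theta)\gamma\big)
$$

is invertible, and $M^\theta-M_0^\theta$ is compact. By the Fredholm alternative, it suffices to bound $M^\theta$ uniformly from below.

Suppose that $\theta_k\to\bar\theta$ and $M^{\theta_k}(\pi_{0,k},\gamma_k)\to0$ for unit vectors $(\pi_{0,k},\gamma_k)\rightharpoonup(\pi_0,\gamma)$. By orthogonality, $P^{\theta_k}\dot\sigma_k\to0$ and $(I-P^{\theta_k})\gamma_k\to0$. Hence $\int\gamma_k\dot\sigma_k\to0$, and $\sigma_k\to0$ uniformly on $A^{\theta_k}$.

The limit solves (19) along the reference extremal, with $E=0$ and, by Lemma 2.6, $\sigma=0$ on $S$. By (20) and (W), its associated control satisfies $Q(v)=\int\gamma\dot\sigma\le0$. So $v=0$, and $(\pi_0,\gamma)=0$ by Lemma 3.1. Then (W) gives strong convergence to zero, a contradiction. □

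The next lemma is a one-dimensional counterpart of the Newton differentiability of the obstacle problem, due to Christof and Wachsmuth [9]. We give a direct proof.

**Lemma 4.2.** *As $\theta\to\bar\theta$,*

$$
\mathcal R^\theta:=P^\theta(\dot s^\theta-\dot{\bar s})+(I-P^\theta)(\tilde\lambda^\theta-\bar\lambda)=o(|\theta-\bar\theta|)\quad\text{in }L^2 .
$$

*Proof.* Take a sequence that converges as in Lemma 3.2, and write $P_k,A_k$ for $P^{\theta_k},A^{\theta_k}$. We must show that $P_k\dot\sigma_k\to0$ and $(I-P_k)\tilde\gamma_k\to0$. Let $\mathcal T_c$, $c>0$, be the truncation of Lemma A.2.

We have $\sigma_k\le0$ on $A_k$ and $\sigma\ge0$ on $Z$. By Lemma 2.6, $|\sigma|<c$ on $A_k$ for large $k$. Then $\mathcal T_c\sigma$ vanishes on $A_k$, so

$$
\limsup_k\|P_k\dot\sigma_k\|_2\le\|\sigma-\mathcal T_c\sigma\|_{H^1}.
$$

The right side tends to zero with $c$.

Next, write $(I-P_k)\tilde\gamma_k=\dot\psi_k$, where $\psi_k\in\mathcal H$ vanishes on $A_k$. We may assume that $\psi_k\to\psi$ weakly in $H^1$, and hence uniformly. Then $\psi=0$ on $S$. For large $k$, $\mathcal T_c\psi_k$ vanishes on $A_k\cup S$, so (1) gives

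$$
\int\tilde\gamma_k\,\tfrac{d}{dt}(\mathcal T_c\psi_k)=0 .
$$

Here $\tilde\gamma_k$ converges strongly, and $\mathcal T_c\psi_k\rightharpoonup\mathcal T_c\psi$ in $H^1$. Letting $k\to\infty$ and then $c\downarrow0$ gives $\int\tilde\gamma\dot\psi=0$. Therefore $\|\dot\psi_k\|_2^2=\int\tilde\gamma_k\dot\psi_k\to0$. □

*Proof of Theorem 4.1(i).* The step is well defined by Lemma 4.1. Let $\varepsilon:=|\theta-\bar\theta|$. By (12), Lemma 2.6 and Taylor's formula,

$$
M^\theta\big(p_0-\bar p(0),\lambda^\theta-\bar\lambda\big)=\big(F_0(\theta),\ P^\theta(\dot s^\theta-\dot{\bar s})+(I-P^\theta)(\lambda^\theta-\bar\lambda)\big)+O(\varepsilon^2).
$$

Add (23) and use $(I-P^\theta)\tilde\lambda^\theta=0$. This gives, in $\mathbb R^n\times L^2$,

$$
M^\theta\big(p_0^+-\bar p(0),\ \lambda^\theta+\gamma-\bar\lambda\big)=(0,\mathcal R^\theta)+O(\varepsilon^2). \tag{24}
$$

Since $\kappa_i^+-\bar\kappa_i=\langle\lambda^\theta+\gamma-\bar\lambda\rangle_i$, the two lemmas yield the result. □

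### 4.2 Quadratic convergence (Proof of Theorem 4.1(ii))

By (24), it suffices to bound $(M^\theta)^{-1}$ uniformly for the norm of $\mathbb R^n\times L^1$, and to prove $\|\mathcal R^\theta\|_1=O(\varepsilon^2)$. We drop the superscript $\theta$.

The equation $P(V_\lambda\gamma)+(I-P)\gamma=r$ has an explicit solution. It is $\gamma=r/V_\lambda$ on $A$ and $\gamma=r$ on the last gap. On any other gap $\Gamma$,

$$
\gamma=(I-P)r+\Big(\int_\Gamma V_\lambda\Big)^{-1}\int_\Gamma\big(r-V_\lambda(I-P)r\big).
$$

So $M_0^{-1}$ is uniformly bounded for the $L^1$ norm. Moreover, $M-M_0$ is uniformly bounded from $\mathbb R^n\times L^1$ to $\mathbb R^n\times L^2$. The identity $M^{-1}=M_0^{-1}-M^{-1}(M-M_0)M_0^{-1}$ and Lemma 4.1 give the required bound.

Cover $Z$ by a set $W$ that is a finite union of open intervals, each meeting $Z$, with closure in $(0,T)$. Choose it so that, for all $\theta$ near $\bar\theta$, we have $A\subset W$ and $V_\xi X\ge c_0>0$ on $W$.

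A nonnegative strictly convex function cannot vanish at both ends of an interval. Hence $Z$ meets each component of $W$ in one point or one closed interval. For the same reason, every gap contains a node or a component of $[0,T]\setminus W$. So the number of gaps is bounded.

On the nontrivial intervals of $Z$, the identity $V(\bar w)=0$ gives $\dot{\bar\lambda}=-V_\xi X/V_\lambda\le-c_0/L$. On $W$ we have

$$
|\dot{\bar s}|\ge c_0\operatorname{dist}(\cdot,Z),\qquad\bar s\le C\operatorname{dist}(\cdot,Z)^2 .
$$

At $t\in A$ we have $\dot s(t^-)\le0\le\dot s(t^+)$, and both derivatives are within $C\varepsilon$ of $\dot{\bar s}(t)$. Thus $\operatorname{dist}(t,Z)=O(\varepsilon)$. It follows that $s-\bar s=O(\varepsilon^2)$ on $A$, and that $A\setminus Z$ has measure $O(\varepsilon)$. Also, $\dot s-\dot{\bar s}$ is $O(\varepsilon)$ everywhere and vanishes a.e. on $A\cap Z$. Summing over $A$ and the gaps gives $\|P(\dot s-\dot{\bar s})\|_1=O(\varepsilon^2)$.

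Finally, $(I-P)(\tilde\lambda-\bar\lambda)=-(I-P)\bar\lambda$ vanishes a.e. on $A$. On a gap, $\tilde\lambda$ is constant, so $\bar\lambda$ has oscillation $O(\varepsilon)$. The gap therefore meets the nontrivial intervals of $Z$ in a set of measure $O(\varepsilon)$, and contains none of them entirely when $\varepsilon$ is small. On the rest of the gap, $\bar\lambda$ is constant, and this constant is zero for the last gap. Hence $\|(I-P)\bar\lambda\|_1=O(\varepsilon^2)$. □

We close with two remarks on the scope of the results.

**Remark 4.1.** *Every compact set $Z\subset(0,T)$ occurs.* Choose a smooth $\bar s\ge0$ with zero set $Z$, and a smooth density $\varrho\ge0$ that vanishes outside $Z$. Set $\bar\lambda(t)=\int_t^T\varrho$ and $\omega=\bar\lambda-\dot{\bar s}$. Treating time as a second state, consider

$$
\min\ \frac12\int_0^T(u-\omega(t))^2\,dt,\qquad\dot y=u,\quad y(0)=-\bar s(0),\quad y\le0 .
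$$

Its solution is $\bar y=-\bar s$, with $d\bar\eta=\varrho\,dt$ and $Q(v)=\|v\|_2^2$. So $F$ is well-posed, and Theorem 4.1(i) applies. When $Z$ has infinitely many components, the shooting mappings of [2, 3, 5] are not defined.

**Remark 4.2.** *The order of the constraint.* The construction uses that one monotone scalar function $\lambda$ acts directly on $\dot s$, with $V_\lambda\ge a>0$. This is specific to a single constraint of order one. We make no claim for $q\ge2$.

## A Technical lemmas

The first lemma is a form of the maximum principle for obstacle problems.

**Lemma A.1.** *Let $(s^1,\lambda^1)$ and $(s^2,\lambda^2)$ be complementary on $[\alpha,\beta]$, with floors $\kappa^1,\kappa^2$. If $c\ge\kappa^1-\kappa^2$, then*

$$
\int_{\{\lambda^1-\lambda^2>c\}}(\dot s^1-\dot s^2)\,dt\le|s^1(\alpha)-s^2(\alpha)| .
$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, nondecreasing and zero on $(-\infty,0]$. Set $\varphi:=\chi(\lambda^1-\lambda^2-c)$, so that $\varphi(\beta)=0$. The chain rule for functions of bounded variation gives $d\varphi=b\,(d\eta^2-d\eta^1)$ for a Borel function $b\ge0$. Integration by parts yields

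$$
\int_\alpha^\beta\varphi\,\delta\dot s\,dt=-\varphi(\alpha)\delta s(\alpha)+\int_{(\alpha,\beta]}b\,\delta s\,(d\eta^1-d\eta^2),\qquad\delta s=s^1-s^2 .
$$

The last integral is nonpositive, because $\delta s\le0$ on $\operatorname{supp}\eta^1$ and $\delta s\ge0$ on $\operatorname{supp}\eta^2$. Let $\chi$ tend to the indicator function of $(0,\infty)$. □

**Lemma A.2.** *For $c>0$, let $\mathcal T_c\psi:=\operatorname{sign}(\psi)(|\psi|-c)_+$.*

*(i) For $\psi\in\mathcal H$, $\mathcal T_c\psi\to\psi$ in $H^1$ as $c\downarrow0$.*

*(ii) The map $\mathcal T_c$ is weakly sequentially continuous on $\mathcal H$.*

*(iii) The set $\mathcal K_0$ is dense in $\mathcal K$.*

*Proof.* The derivative of $\psi-\mathcal T_c\psi$ is $\dot\psi\,\mathbf 1_{\{0<|\psi|\le c\}}$ a.e., which gives (i). The map $\mathcal T_c$ preserves boundedness in $H^1$ and uniform convergence, which gives (ii).

Let $\psi\in\mathcal K$, and let $\psi_k\in\mathcal H$ be smooth with $\psi_k\to\psi$. As soon as $\|\psi_k-\psi\|_\infty<c$, we have $\mathcal T_c\psi_k\in\mathcal K_0$. Since $\mathcal K_0$ is convex, (ii) shows that $\mathcal T_c\psi$ lies in its closure. Now use (i). □

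**Lemma A.3.** *Let $(\sigma,\tilde\gamma)\in\mathcal H\times L^2$ satisfy (21). There are complementary pairs $(s_\varepsilon,\lambda_\varepsilon)$ on $[0,T]$, with floor $0$ and $s_\varepsilon(0)=s_0$, such that, as $\varepsilon\downarrow0$,*

$$
s_\varepsilon=\bar s+\varepsilon\sigma+o(\varepsilon)\ \text{ in }H^1,\qquad\lambda_\varepsilon=\bar\lambda+\varepsilon\tilde\gamma+o(\varepsilon)\ \text{ in }L^2 .
$$

*Proof.* We use the following theorem of Haraux [13] and Mignot [18]. Let $\Pi_K$ be the projection onto a closed convex subset $K$ of a Hilbert space, let $\omega=\Pi_K(r)$, and let $D$ be the cone of feasible directions of $K$ at $\omega$. If $D\cap(r-\omega)^\perp$ is dense in $K':=\overline D\cap(r-\omega)^\perp$, then, for every $d$,

$$
\Pi_K(r+\varepsilon d)=\omega+\varepsilon\Pi_{K'}(d)+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .
$$

Take $K:=\{\dot s:\ s\in s_0+\mathcal H,\ s\ge0\}\subset L^2$. A function $-\lambda$ is normal to $K$ at $\dot s$ iff $(s,\lambda)$ is complementary with floor $0$, for a suitable representative of $\lambda$. Sufficiency follows from (1). For necessity, testing with nonnegative $\psi\in\mathcal H$ shows that $\lambda$ is nonnegative and nonincreasing. Testing with $\pm\psi$, where $\psi$ vanishes near $\{s=0\}$, shows that $\lambda$ is locally constant on $\{s>0\}$, and zero near $T$ if $s(T)>0$. In particular $\lambda$ is bounded, since $s_0>0$.

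Thus $\dot{\bar s}=\Pi_K(\dot{\bar s}-\bar\lambda)$. At this point, (1) gives

$$
\{\dot\psi:\psi\in\mathcal K_0\}\subset D\cap\bar\lambda^\perp\subset K'\subset\{\dot\psi:\psi\in\mathcal K\}.
$$

By Lemma A.2, the last inclusion is an equality and the theorem applies. By (21), $\Pi_{K'}(\dot\sigma-\tilde\gamma)=\dot\sigma$. It remains to set

$$
r_\varepsilon:=\dot{\bar s}-\bar\lambda+\varepsilon(\dot\sigma-\tilde\gamma),\qquad\dot s_\varepsilon:=\Pi_K(r_\varepsilon),\qquad\lambda_\varepsilon:=\dot s_\varepsilon-r_\varepsilon .\qquad\square
$$
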